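# The Expressive Power of the Latent Maximum Entropy Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which statistical models the latent maximum entropy principle can produce in its log-linear form. Among families with locally bounded likelihood ratios, those obtainable from $N$ features are exactly the real-analytic families with $N$ parameters, analyticity being uniform in the observation. The representation is exact, covers the whole parameter space, and uses a hidden vector of $N$ integers.

We also determine how fast EM can be made by the choice of latent structure, for models on a finite sample space in moment coordinates. The best local speed is the radius of analyticity of the model, up to constants that depend on $N$ and on bounds for the probabilities and their gradients. One parameter-expanded algorithm with $2N$ features attains this speed everywhere. None, with any number of features, exceeds it throughout an interior neighborhood of comparable size.

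## 1 Introduction

The models produced by Jaynes' maximum entropy (ME) principle [6] are well understood: $N$ features give an $N$-parameter exponential family. Wang, Rosenfeld, Zhao and Schuurmans [17] allowed the features to depend on hidden variables. Their latent maximum entropy (LME) principle, in the log-linear form used for training [17, 18], produces the observed marginals of exponential families. This is also the classical setting of the EM algorithm [3, 16]. They showed by example that LME is more expressive than ME. We ask how much more expressive it is, and what the extra power costs in training.

Both answers concern analyticity. When likelihood ratios are locally bounded, the LME families with $N$ features are precisely the analytic $N$-parameter models (Theorem 1). One more feature handles a large class of models with unbounded ratios (Theorem 2). For nondegenerate models on a finite sample space, the radius of analyticity determines the best local speed of EM up to constant factors (Theorem 3).

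The closest earlier results come from exact simulation. Mossel and Peres [12] and Morina, Łatuszyński, Nayar and Wendland [11] use Pólya's theorem to write rational maps between simplices as marginals of finite log-linear models. This is the rational counterpart of Theorem 1. Nacu and Peres [13] show that analytic functions of a coin's bias on a closed interval can be simulated with exponential tails, and that analyticity is necessary. Their complete data, a stopped sequence of tosses, form in general a curved exponential family, whereas ME requires a full one. We borrow their idea of a conformal change of parameter.

Montúfar and Rauh [10] represent hierarchical models using additional hidden units, and Calafiore, Gaubert and Possieri [2] approximate continuous functions by differences of log-partition functions. In the EM literature, Meng [8] asks when a surrogate algorithm is an EM algorithm. Meng and van Dyk [9] and Liu, Rubin and Wu [7] seek fast algorithms within particular families of augmentations. Theorem 3 compares all regular log-linear augmentations of a single observation.

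## 2 Motivation

**Example:** Suppose that a quantity $\theta$ is measured with Cauchy error, so that
$$q_\theta(y)=\frac{1}{\pi(1+(y-\theta)^2)}.$$
The functions $\log q_\theta$ span an infinite-dimensional space, so no finite list of features of $y$ yields this family under ME. The usual EM algorithm hides a random precision $w$. Its complete-data model has two statistics, $w$ and $wy$, but only one parameter, so it is not a full ME family either. Can a single moment constraint on some hidden variable produce exactly the Cauchy family?

A calculation suggests that it can. Suppose that $\log q_\theta(y)=\sum_{k\ge0}b_k(y)\theta^k$ for small $\theta>0$, with $|b_k(y)|\le\beta_k$ for $k\ge1$ and $\sum\beta_k\theta^k<\infty$. Given $y$, draw independent Poisson counts $n_k$ with means $(\beta_k+b_k(y))\theta^k$. The Poisson normalizers cancel the terms $b_k(y)\theta^k$, and the joint law depends on $\theta$ only through the factor
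$$\theta^{\sum_k kn_k}\exp\Big(-\sum_{k\ge1}\beta_k\theta^k\Big).$$
This is a log-linear model with the single feature $\sum_k kn_k$. Auxiliary Poisson variables are a familiar device in exact simulation [1], and the removal of negative parts by convolution is studied in [14].

The calculation is only local. It stops at the nearest complex singularity, and in a general model singularities may come arbitrarily close to the real parameter space. It also does not tell us how much information must be hidden. The next two sections address these points.

## 3 A Representation Theorem for LME

A *latent structure with $n$ features* consists of a $\sigma$-finite measure space $(\mathcal X,\mu)$, an observation map $Y:\mathcal X\to\mathcal Y$, and a feature map $f:\mathcal X\to\mathbb R^n$. Put
$$Z(\lambda)=\int e^{\lambda\cdot f}\,d\mu,\qquad \psi=\log Z,\qquad p_\lambda(x)=e^{\lambda\cdot f(x)-\psi(\lambda)}.$$
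We require that $\Lambda=\{\lambda:Z(\lambda)<\infty\}$ be nonempty and open, and that no nonzero linear combination of the features be constant almost everywhere. Then $G=\nabla^2\psi=\operatorname{Cov}_\lambda f$ is positive definite.

Let $P_\lambda$ be the law of $Y$ under $p_\lambda$. The structure *represents* the family $\{P_\lambda:\lambda\in\Lambda\}$. Here $\lambda$ ranges over all of $\Lambda$; containment in a larger family does not count as representation.

For an empirical distribution $\tilde p$ with log-likelihood $L$, we have
$$\nabla_\lambda L=\sum_y\tilde p(y)\,E_\lambda[f\mid Y=y]-E_\lambda f. \tag{1}$$
The LME constraints say that (1) vanishes [17]. Among their solutions, LME selects one of largest entropy $H(p_\lambda)=\psi(\lambda)-\lambda\cdot\nabla\psi(\lambda)$ [18].

Throughout, $\Theta\subset\mathbb R^N$ is open and analytically diffeomorphic to $\mathbb R^N$. A collection of real functions on $\Theta$ is *uniformly analytic* if every point of $\Theta$ is the center of a complex ball on which they all extend holomorphically with a common bound. This property is preserved by analytic changes of variable.

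An *analytic $N$-parameter model* is a family of laws $Q_\theta$, $\theta\in\Theta$, with positive densities $q_\theta$ relative to a $\sigma$-finite measure $\nu$, such that for a fixed $\theta_0$ the functions
$$\theta\mapsto\log\frac{q_\theta(y)}{q_{\theta_0}(y)},\qquad y\in\mathcal Y, \tag{2}$$
are uniformly analytic. Null sets of $y$ may be discarded, and identifiability is not assumed. For finite $\mathcal Y$ the condition just says that each $q_\theta(y)$ is positive and real-analytic.

**Theorem 1:**

(a) *Every analytic $N$-parameter model is represented by a latent structure with $N$ features. One can take $\mathcal X=\mathcal Y\times\mathbb Z^N$ and $f(y,k)=k$, with $\Lambda=(-1,1)^N$ and $P_\lambda=Q_{a(\lambda)}$ for an analytic diffeomorphism $a:\Lambda\to\Theta$.*

(b) *Conversely, suppose that a latent structure with $N$ features has locally bounded observed likelihood ratios: for each compact $K\subset\Lambda$ there is $C_K$ with $P_\lambda\le C_KP_{\lambda'}$ for all $\lambda,\lambda'\in K$. Then $\{P_\lambda\}$ is an analytic $N$-parameter model. The hypothesis always holds when $\mathcal Y$ is finite.*

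The proof uses two lemmas. The first gives coordinates that avoid all complex singularities at once. Write $\Lambda_0=(-1,1)^N$ and $\mathbb T=\Lambda_0+i\mathbb R^N$.

**Lemma 1:** *Let $\mathcal U\subset\mathbb C^N$ be an open set containing $\mathbb R^N$. There is a holomorphic map $a:\mathbb T\to\mathcal U$, of period $2\pi i$ in each variable, that restricts to an analytic diffeomorphism $\Lambda_0\to\mathbb R^N$. It fixes $0$ and maps $[0,1)e_1$ onto $[0,\infty)e_1$.*

**Proof:** For $|\operatorname{Re}t|<1$ put
$$w(t)=\log(1-e^{-t-1})-\log(1-e^{t-1}).$$
This function is holomorphic and $2\pi i$-periodic, with $|\operatorname{Im}w|<\pi$ and $w(0)=0$. It maps $(-1,1)$ onto $\mathbb R$ with positive derivative. Let $b=\pi\sqrt N$. We shall take $a(\lambda)=F(w(\lambda_1),\dots,w(\lambda_N))$, where $F$ maps $\{|\operatorname{Im}u|<b\}$ into $\mathcal U$.

Let $\Phi(u)=u\,(1+\sum_ju_j^2)^{-1/2}$. If $|\operatorname{Im}u|\le\frac12$, then
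$$\operatorname{Re}\Big(1+\sum_j u_j^2\Big)\ge\tfrac34+|\operatorname{Re}u|^2\ge|u|^2.$$
So $\Phi$ is holomorphic there, and differentiation gives
$$\|D\Phi(u)\|\le2\big(\tfrac34+|\operatorname{Re}u|^2\big)^{-1/2}\le\frac4{1+|\operatorname{Re}u|}. \tag{3}$$
For numbers $d_1\ge2b$ and $d_{m+1}\ge2d_m$, define
$$F(u)=\sum_{m\ge1}\Phi(u/d_m).$$
The series converges locally uniformly on $|\operatorname{Im}u|<b$.

Let $x=\operatorname{Re}u$, and let $m\ge1$ be the least index with $|x|<d_{m+1}$. Then $d_j+|x|\ge d_m$ for all $j\le m$. Using (3), we obtain
$$|F(x)|\le m+\sum_{j>m}\frac{|x|}{d_j}\le m+2,\qquad |F(u)-F(x)|\le\sum_{j\ge1}\frac{4b}{d_j+|x|}\le\frac{4b(m+1)}{d_m}.$$
Choose each $d_m$ so large that $4b(m+1)/d_m$ is less than the distance from the closed real ball of radius $m+2$ to the complement of $\mathcal U$. Then $F$ takes values in $\mathcal U$.

On $\mathbb R^N$, the Jacobian of $F$ is positive definite. The map preserves rays from the origin and sends radius $t$ to $\sum_mt(d_m^2+t^2)^{-1/2}$, which increases to infinity. Hence $F$ is an analytic diffeomorphism of $\mathbb R^N$. ∎

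Call $\sum_{k\in\mathbb Z^N}c_ke^{k\cdot\lambda}$ a *positive series* if all $c_k\ge0$ and it converges on $\Lambda_0$. Products and exponentials of positive series are positive series, by rearrangement of nonnegative terms.

**Lemma 2:** *Let $\{\ell_i\}$ be uniformly analytic on $\Theta$. There are an analytic diffeomorphism $a:\Lambda_0\to\Theta$ and a positive series $\Psi$ such that every $\Psi+\ell_i\circ a$ is a positive series with $k$th coefficient at least $e^{-|k|_1}$. In particular, these series and their exponentials diverge at every real $\lambda\notin\Lambda_0$.*

**Proof:** We may assume that $\Theta=\mathbb R^N$. Extensions to two balls with real centers agree on their intersection, which, if nonempty, is convex and contains a real open set. Thus the $\ell_i$ extend to a common open set $\mathcal U\supset\mathbb R^N$ and are uniformly bounded on its compact subsets.

Take $a$ from Lemma 1. By periodicity, $\ell_i\circ a$ is a holomorphic function of $(e^{\lambda_1},\dots,e^{\lambda_N})$ on a product of annuli. It therefore has a Laurent expansion $\sum_kb_k(i)e^{k\cdot\lambda}$. The coefficients are real because the function is real on $\Lambda_0$.

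For $0<t<1$, periodicity shows that $a$ maps $[-t,t]^N+i\mathbb R^N$ onto a compact subset of $\mathcal U$. Cauchy's estimate, taken at $\operatorname{Re}\lambda_j=t\operatorname{sign}k_j$, gives $|b_k(i)|\le M_te^{-t|k|_1}$ with $M_t$ independent of $i$. Hence
$$\Psi(\lambda)=\sum_k\Big(e^{-|k|_1}+\sup_i|b_k(i)|\Big)e^{k\cdot\lambda}$$
converges on $\Lambda_0$ and has the required properties. ∎

**Proof of Theorem 1:** (a) Apply Lemma 2 to the functions (2) and exponentiate. This gives
$$e^{\Psi(\lambda)}q_{a(\lambda)}(y)=\sum_km_k(y)e^{k\cdot\lambda},\qquad m_k(y)\ge q_{\theta_0}(y)e^{-|k|_1}. \tag{4}$$
Each $m_k$ is measurable, since it is obtained from the values of (2) by differentiation, summation of series and Cauchy's formula.

Put $\mu(dy,\{k\})=m_k(y)\nu(dy)$. Integrating (4) gives $Z=e^\Psi$ on $\Lambda_0$, and $Z=\infty$ elsewhere. Dividing (4) by $Z$ gives $P_\lambda=Q_{a(\lambda)}$. Every $k$ has positive weight, so no nonzero combination of the features is constant.

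(b) Fix $\lambda_0\in\Lambda$. Using a regular conditional law of $f$, put
$$M_y(z)=E_{\lambda_0}\big[e^{(z-\lambda_0)\cdot f}\mid Y=y\big].$$
Then $dP_\lambda/dP_{\lambda_0}=M_y(\lambda)Z(\lambda_0)/Z(\lambda)$. After discarding one null set, the hypothesis gives bounds $1/C\le M_y\le C$ at the rational points of each closed rational box in $\Lambda$, with $C$ depending only on the box. By convexity, $M_y$ is finite and continuous on $\Lambda$, so the bounds hold throughout each box.

The functions $M_y$ are holomorphic on $\Lambda+i\mathbb R^N$ and satisfy $|M_y(z)|\le M_y(\operatorname{Re}z)$. By Cauchy's estimate they have a common Lipschitz constant near each real point. Their logarithms are therefore holomorphic and uniformly bounded on a small complex ball about that point. Since $\log Z$ is analytic, the functions (2) are uniformly analytic.

Finally, $\lambda\mapsto\lambda+\nabla\psi(\lambda)$ is an analytic diffeomorphism $\Lambda\to\mathbb R^N$. Its Jacobian is positive definite. For each $v$, the strongly convex function $\psi+|\lambda|^2/2-v\cdot\lambda$ tends to infinity at $\partial\Lambda$ by Fatou's lemma, so it has exactly one critical point. ∎

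As an illustration, consider a softmax language model with $N$ real weights and analytic layers, on strings of bounded length over a finite vocabulary. It is exactly an LME family with $N$ features.

The theorem also covers analytic models parametrized by any connected analytic $N$-manifold. Such a manifold has a closed analytic embedding in Euclidean space [5], and the exponential map of the induced complete metric is an analytic surjection from $\mathbb R^N$.

Since $a$ is a diffeomorphism, the feasible LME solutions in Theorem 1(a) are the stationary points of the likelihood of $Q_\theta$, whichever representation is used. Their ranking by entropy, however, is not determined by the observed model.

**Corollary:** *For an analytic model with $N\ge2$ and any distinct $\theta_0,\dots,\theta_m\in\Theta$, the representation in Theorem 1(a) can be chosen so that entropy is uniquely maximized at $\theta_0$ and decreases strictly along $\theta_0,\theta_1,\dots,\theta_m$.*

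**Proof:** Identify $\Theta$ with $\mathbb R^N$, and rotate so that the points have distinct second coordinates. A shear $x_1\mapsto x_1+\pi_1(x_2)$, with $\pi_1$ an interpolating polynomial, makes their first coordinates $0,\dots,m$. Further polynomial shears $x_i\mapsto x_i-\pi_i(x_1)$, $i\ge2$, give $\theta_j=je_1$.

Carry out the construction in these coordinates. By Lemma 1, $\theta_j=a(t_je_1)$ with $0=t_0<\dots<t_m$. The claim follows from
$$\frac d{dt}H(p_{t\lambda})=-t\,\lambda^\top G(t\lambda)\lambda<0\qquad(t>0,\ \lambda\ne0).\qquad∎$$

Some condition on likelihood ratios is needed in Theorem 1(a). Suppose that a latent structure, with any number of features, has $P_\lambda=\mathcal N(m(\lambda),\mathrm{Id})$ for all $\lambda$. By Hölder's inequality, $Z(\lambda)P_\lambda(E)$ is log-convex for every ball $E$. Shrinking $E$ to a point shows that $\psi(\lambda)-|y-m(\lambda)|^2/2$ is convex for every $y$. Letting $y\to\infty$ in each direction forces $m$ to be affine. Thus a Gaussian model with known variance and a nonconvex set of means has no representation.

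One additional parameter removes this obstruction.

**Theorem 2:** *Let $B:\mathcal Y\to(0,\infty)$ be measurable and not almost everywhere constant. Let $\ell_\theta(y)$ be measurable in $y$, with the functions $\theta\mapsto\ell_\theta(y)/B(y)$ uniformly analytic on $\Theta$. Suppose that*
$$\mathcal D=\Big\{(\theta,\tau):\int e^{\ell_\theta+\tau B}\,d\nu<\infty\Big\}$$
*is nonempty and open. Then the family of densities proportional to $e^{\ell_\theta+\tau B}$, $(\theta,\tau)\in\mathcal D$, is represented with $N+1$ features.*

**Proof:** Apply Lemma 2 to $\ell_\theta(y)/B(y)$, multiply by $B(y)$ and exponentiate:
$$e^{\ell_{a(\lambda)}(y)+\Psi(\lambda)B(y)}=\sum_km_k(y)e^{k\cdot\lambda}.$$
All $m_k(y)$ are positive, and the series diverges outside $\Lambda_0$. Define $\mu$ as before and take the features $(k,B(y))$.

The multipliers $(\lambda,\eta)$ give the density with parameters $(\theta,\tau)=(a(\lambda),\eta+\Psi(\lambda))$. This change of variables is a diffeomorphism $\Lambda_0\times\mathbb R\to\Theta\times\mathbb R$, and $\Lambda$ is the preimage of $\mathcal D$. ∎

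For example, take $B=1+|y|^2$ and $\ell_\theta=m(\theta)\cdot y$ with $m$ analytic. The resulting laws are $\mathcal N(\sigma^2m(\theta),\sigma^2\mathrm{Id})$, $\sigma>0$. If the range of $m$ is closed under positive scaling, as for a network with a linear output layer, this is exactly nonlinear Gaussian regression with unknown variance.

## 4 Rate of Convergence

We now ask which latent structure gives the fastest EM algorithm. In this section $\mathcal Y$ is finite and the model is analytic. We assume that, for some $h:\mathcal Y\to\mathbb R^N$ and all $\theta$ and $y$,
$$\theta=\sum_yq_\theta(y)h(y),\qquad|h(y)|\le1,\qquad q_\theta(y)\ge\kappa>0,\qquad|\nabla q_\theta(y)|\le S. \tag{5}$$
Every analytic model on a finite space can be put in this form near a point where its Fisher information is nonsingular. The Cramér–Rao inequality and (5) show that the Fisher information satisfies
$$\mathrm{Id}\preceq I(\theta)\preceq(S/\kappa)^2\,\mathrm{Id}.$$

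The *radius of analyticity* $r(\theta)$ is the largest $\rho\le\operatorname{dist}(\theta,\partial\Theta)$ such that every $q(y)$ extends holomorphically to the open complex ball of radius $\rho$ about $\theta$, with gradient of norm at most $S+1$. It satisfies $0<r\le1$ and $|r(\theta)-r(\theta')|\le|\theta-\theta'|$.

Consider a latent structure that represents the model, with any number of features. Then $P_\lambda=Q_{\theta(\lambda)}$, where $\theta(\lambda)=E_\lambda h(Y)$. An *EM scheme* is such a structure together with a continuous right inverse $\sigma:\Theta\to\Lambda$ of the map $\lambda\mapsto\theta(\lambda)$.

One iteration starts at $\lambda=\sigma(\theta)$, performs an E step and an exact M step to obtain $\lambda^+$, and returns $\theta^+=\theta(\lambda^+)$. For the structure of Theorem 1 this is ordinary EM. With more features it is parameter-expanded EM [7], and $\sigma$ resets the expansion parameters.

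Put $J=D\theta(\lambda)$ and $A=JG^{-1}J^\top$, evaluated at $\sigma(\theta)$. By (1), the iteration solves
$$\nabla\psi(\lambda^+)=\nabla\psi(\lambda)+J^\top\nabla_\theta L. \tag{6}$$
Hence $\theta^+=\theta+A\nabla_\theta L+O(|\nabla_\theta L|^2)$. When the data distribution is $Q_{\theta^*}$, the Jacobian of the iteration at $\theta^*$ is therefore $\mathrm{Id}-A(\theta^*)I(\theta^*)$.

We define the *speed* $s(\theta)\in[0,1]$ as the smallest eigenvalue of $A(\theta)I(\theta)$. The local linear rate is $1-s$, which for ordinary EM is the largest fraction of missing information [3]. The bounds on $I$ give
$$\lambda_{\min}(A)\le s\le(S/\kappa)^2\lambda_{\min}(A). \tag{7}$$

**Theorem 3:** *Let $\mathcal Y$ be finite and let the model be analytic and satisfy (5). There is $c>0$, depending only on $N$, $S$ and $\kappa$, such that the following hold.*

(a) *Some EM scheme with $2N$ features has $s(\theta)\ge c\,r(\theta)$ for every $\theta\in\Theta$.*

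(b) *If any EM scheme has $s\ge s_0>0$ on a closed ball of radius $2\rho$ about $\theta_0$ contained in $\Theta$, then $r(\theta_0)\ge\min(\rho/2,\,cs_0)$.*

*In particular, if the closed ball of radius $6r(\theta_0)$ about $\theta_0$ lies in $\Theta$, then every scheme has speed at most $r(\theta_0)/c$ somewhere in that ball.*

The last statement is (b) with $\rho=3r(\theta_0)$.

**Proof of (a):** We use $N$ multipliers to choose a base point $a$, and $N$ more to move quickly within distance about $r(a)$ of it.

Let $\delta=\kappa/(2(S+1))$ and $\varepsilon=\delta/(6\sqrt N)$. On the complex ball of radius $\delta r(\theta)$ about $\theta$ we have $\operatorname{Re}q(y)\ge\kappa/2$. So $\ell_y=\log q(y)$ is holomorphic there, with $|\nabla\ell_y|\le1/\delta$.

Whitney's approximation theorem [19] states that a continuous function on an open subset of $\mathbb R^N$ can be approximated by an analytic function within any positive continuous error. Choose an analytic $R$ on $\Theta$ with $\varepsilon r\le R\le2\varepsilon r$.

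Each $a_0\in\Theta$ is the center of a complex ball $V$, of radius less than $\delta r(a_0)/2$, on which $R$ is holomorphic, $\operatorname{Re}R>\varepsilon r(a_0)/2$ and $|R|<3\varepsilon r(a_0)$. For $a\in V$ and $\xi$ in the closed unit polydisc, $a+R(a)\xi$ lies within $\delta r(a_0)$ of $a_0$. Hence
$$|\ell_y(a+R(a)\xi)-\ell_y(a)|\le C_0|R(a)|,\qquad C_0=\sqrt N/\delta.$$
Cauchy's estimate gives
$$\ell_y(a+R(a)\xi)=\ell_y(a)+R(a)\sum_{\alpha\ne0}c_{\alpha,y}(a)\xi^\alpha,\qquad|c_{\alpha,y}|\le C_0\text{ on }V. \tag{8}$$
Here $\alpha$ ranges over multi-indices and $c_{\alpha,y}=R^{|\alpha|-1}\partial^\alpha\ell_y/\alpha!$.

Put $g_{\alpha,y}=R\,(2C_0+c_{\alpha,y})$. On $\Theta$ we have $C_0R\le g_{\alpha,y}\le3C_0R$. The bounds on $V$ show that the functions $\log g_{\alpha,y}$ and $\ell_y$ form a uniformly analytic collection. Apply Lemma 2 to this collection, and write $a=a(\lambda)$ and $Z_0=e^\Psi$. Then $Z_0$, $Z_0q_a(y)$ and $Z_0g_{\alpha,y}(a)$ are all positive series.

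For $\eta\in\mathbb R^N$ put $\xi_j=Z_0(\lambda)e^{\eta_j}$ and define
$$Z_y(\lambda,\eta)=Z_0\,q_a(y)\exp\Big(\sum_{\alpha\ne0}g_{\alpha,y}(a)\,Z_0^{|\alpha|}e^{\alpha\cdot\eta}\Big).$$
Since $|\alpha|\ge1$, each $g_{\alpha,y}(a)Z_0^{|\alpha|}$ is a positive series. Therefore
$$Z_y=\sum_{k,\alpha}m_{k,\alpha}(y)\,e^{k\cdot\lambda+\alpha\cdot\eta}$$
with all coefficients positive. This series converges exactly on the open set where $\lambda\in\Lambda_0$ and every $\xi_j<1$. The weights $m_{k,\alpha}(y)$ thus define a latent structure with the $2N$ features $(k,\alpha)$.

By (8), its observed law is $Q_\theta$, where
$$\theta=a+R(a)\xi\in\Theta,\qquad\psi=\Psi(\lambda)+2C_0R(a)\Big(\prod_j\frac1{1-\xi_j}-1\Big). \tag{9}$$
Define $\sigma(\theta)$ by
$$a_j=\theta_j-\frac{R(\theta)}8,\qquad\xi_j=\frac{R(\theta)}{8R(a)}.$$
Since $|a-\theta|\le r(\theta)/2$, we have $a\in\Theta$ and $r(\theta)/2\le r(a)\le3r(\theta)/2$. It follows that $\xi_j\in[\frac1{24},\frac12]$. So $\sigma$ is a continuous right inverse, and the structure represents the whole model.

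At $\sigma(\theta)$, equation (9) gives $D_\eta\theta=R(a)\operatorname{diag}(\xi)$ and $\nabla^2_\eta\psi\preceq C_1R(a)\mathrm{Id}$, where $C_1$ depends only on $N$ and $C_0$. For a unit vector $v\in\mathbb R^N$ and $w=(0,v)$, the Cauchy–Schwarz inequality yields
$$v^\top Av\ge\frac{(v^\top Jw)^2}{w^\top Gw}\ge\frac{R(a)}{576\,C_1}\ge\frac{\varepsilon\,r(\theta)}{1152\,C_1}.$$
Now apply (7). ∎

**Proof of (b):** The idea is that imaginary multipliers continue the model into the complex domain, and that the speed controls how far they do so.

Let $K$ be the given ball and let $g=S^2/(\kappa^2s_0)\ge1$. By (7), $A^{-1}\preceq g\,\mathrm{Id}$ on $K$. For $x\in K$ put $W(x)=G^{-1}J^\top A^{-1}$, evaluated at $\sigma(x)$. Then $W$ is continuous, $JW=\mathrm{Id}$, and $W^\top GW=A^{-1}\preceq g\,\mathrm{Id}$.

For complex $z$ with $\operatorname{Re}z\in\Lambda$ and $Z(z)\ne0$, define
$$P_z(y)=\frac1{Z(z)}\int_{Y=y}e^{z\cdot f}\,d\mu,\qquad\theta(z)=\sum_yP_z(y)h(y).$$
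For $x\in K$ and real $v$ with $|v|\le v_*:=1/(600(S+1)g)$, put
$$z(x,v)=\sigma(x)+iW(x)v,\qquad\zeta(x,v)=\theta(z(x,v)).$$

*Step 1: estimates in imaginary directions.* Under $p_{\sigma(x)}$, the vector $T=W^\top(f-Ef)$ has mean zero and covariance at most $g\,\mathrm{Id}$. For a scalar or vector function $\varphi$ with $|\varphi|\le1$, let $\chi_\varphi(v)=E[\varphi(Y)e^{iv\cdot T}]$. Since $|\chi_1(v)-1|\le g|v|^2/2\le\frac12$, we have $Z(z(x,v))\ne0$ and
$$\sum_yP_{z(x,v)}(y)\varphi(y)=\frac{\chi_\varphi(v)}{\chi_1(v)}.$$
Along real unit vectors, the first derivatives of $\chi_\varphi$ are bounded by $\sqrt g$ and the second derivatives by $g$. By the quotient rule, the second derivatives of $\chi_\varphi/\chi_1$ are bounded by $(2+8+4+16)g=30g$.

Apply this to $\varphi=h$ and to the indicator of $y$, allowing a factor $2$ for norms on complex vectors. At $z=z(x,v)$ we get
$$\|D\theta(z)W-\mathrm{Id}\|\le\epsilon_0,\qquad|DP_z(y)W-\nabla q_x(y)^\top|\le\epsilon_0, \tag{10}$$
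where $\epsilon_0=60gv_*=1/(10(S+1))$. In particular, for $0\le t\le1$,
$$\Big|\frac d{dt}\zeta(x,tv)-iv\Big|\le\frac{|v|}{10},\qquad|\zeta(x,v)-x-iv|\le\frac{|v|}{10}. \tag{11}$$

*Step 2: local continuations.* At real points, the map $z\mapsto P_z$ factors through $\theta(z)$ and so has rank at most $N$. Its complex domain is connected, being a convex open set with the zero set of $Z$ removed. By the identity theorem, applied to the minors of the derivative, the rank is at most $N$ everywhere.

By (10), $\theta(z)$ has rank $N$ near $z(x,v)$. It is a linear function of $P_z$, so $DP_z$ and $D\theta(z)$ have the same kernel there. The submersion theorem now gives a unique holomorphic germ $u_{x,v}$ at $\zeta(x,v)$ such that
$$P_z=u_{x,v}(\theta(z))\quad\text{for }z\text{ near }z(x,v).$$
Nearby pairs $(x,v)$ give germs of the same function, and $u_{x,0}$ is the germ of $q$. Thus the germs $u_{x,tv}$ continue $q$ analytically along the path $t\mapsto\zeta(x,tv)$. By (10), the gradient of each component of $u_{x,v}$ at $\zeta(x,v)$ has norm at most
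$$\frac{S+\epsilon_0}{1-\epsilon_0}\le S+1. \tag{12}$$

*Step 3: the continuations define one function.* Let $b_*=\min(\rho,v_*/2)$, and consider the convex open sets
$$\Omega_b=\Big\{\zeta:|\operatorname{Im}\zeta|+\frac b\rho|\operatorname{Re}\zeta-\theta_0|<b\Big\},$$
which increase with $b$. For small $b$, $q$ extends to $\Omega_b$ by analyticity. Suppose that it extends to $\Omega_b$ for some $b\le b_*$, and let $\zeta_0=x_0+iv_0$ be a boundary point with $v_0\ne0$.

If $x+iv$ lies in the closed ball of radius $|v_0|/2$ about $\zeta_0$, then $x\in K$ and $0<|v|\le\frac32|v_0|\le v_*$. By (11), the continuous map
$$x+iv\mapsto\zeta_0-\big(\zeta(x,v)-x-iv\big)$$
sends this ball into itself. Brouwer's theorem gives $(x,v)$ with $\zeta(x,v)=\zeta_0$.

Let $\gamma(t)=\zeta(x,tv)$. By (11), both $\operatorname{Im}\gamma(t)/t$ and $\operatorname{Im}\gamma'(t)$ lie within $|v|/10$ of $v$. So $|\operatorname{Im}\gamma|$ grows at rate at least $7|v|/10$, while $|\operatorname{Re}\gamma'|\le|v|/10$. Since $b\le\rho$, the expression defining $\Omega_b$ increases strictly along $\gamma$. Hence $\gamma(t)\in\Omega_b$ for $0\le t<1$.

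By uniqueness of continuation along $\gamma$, the germ $u_{x,tv}$ agrees with the extension of $q$ for $t<1$. Therefore $u_{x,v}$ extends $q$ to a small ball about $\zeta_0$, whose intersection with $\Omega_b$ is connected. The bound (12) holds at $\zeta_0$. Real boundary points lie in $\Theta$, so $q$ extends to balls about them as well.

If two of these balls meet, their intersection contains a point of the segment between their centers. That segment lies in $\overline{\Omega_b}$, so the intersection meets $\Omega_b$ and the two extensions agree. Thus $q$ extends to a neighborhood of the compact set $\overline{\Omega_b}$, and hence to $\Omega_{b'}$ for some $b'>b$.

Extensions also pass to increasing unions, so $q$ extends to $\Omega_{b_*}$. Every nonreal point of this set lies on the boundary of a smaller $\Omega_b$, so the gradient bound $S+1$ holds throughout. Finally, $\Omega_{b_*}$ contains the complex ball of radius $b_*/2$ about $\theta_0$. We conclude that
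$$r(\theta_0)\ge\min\Big(\frac\rho2,\ \frac{\kappa^2s_0}{2400\,S^2(S+1)}\Big).\qquad∎$$

The second set of features in (a) is needed only to obtain the bound everywhere at once. Fixing $\lambda$ in (9) gives an ordinary EM algorithm with $N$ features for the submodel on $a+R(a)(0,1)^N$. Its speed is at least a constant multiple of $r(a)$ when $\xi\in[\frac1{24},\frac12]^N$.

Theorem 3 shows that small statistical curvature [4] does not guarantee a fast EM algorithm. Take three outcomes, $h=(1,-1,0)$ and $\Theta=(-\frac14,\frac14)$, and let $q^\circ_\theta$ be the ME distribution with mean $\theta$. For small $d>0$ put
$$q_\theta=q^\circ_\theta+\frac{e^{-1/d}}{\theta^2+d^2}\,(1,1,-2).$$
These models satisfy (5) with fixed constants. As $d\to0$ they converge uniformly, with all derivatives, to part of an exponential family, which needs no hidden variables at all. But the poles at $\pm id$ give $r(0)\le d$. So every EM scheme, with any number of features, has speed $O(d)$ somewhere in $[-6d,6d]$.

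## 5 Example Revisited

The Cauchy family of Section 2 is an analytic model, so by Theorem 1 a single feature suffices. In this case the latent structure can be given explicitly, and the feature is a second moment.

We use two classical facts about infinitely divisible laws [15]. The standard Cauchy law has Lévy density $1/(\pi x^2)$. The logarithm of a gamma variable of shape $\alpha$ has Lévy density $e^{\alpha x}/(|x|(1-e^x))$ on $x<0$. Neither has a Gaussian component.

Let $U_0$ be standard normal. Taking $\alpha=\frac12$, we find that $\pi^{-1}\log U_0^2$ has Lévy density
$$\frac1{2|x|\sinh(\pi|x|/2)}\le\frac1{\pi x^2}\qquad(x<0).$$
The difference of the two Lévy measures is therefore a Lévy measure. With a suitable drift it defines a variable $V$, independent of $U_0$, such that $\pi^{-1}\log U_0^2+V$ is standard Cauchy.

Now take $X=(U,V)$, let $\mu$ be Lebesgue measure times the law of $V$, and put
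$$f(X)=U^2,\qquad Y=\pi^{-1}\log U^2+V.$$
Under the multiplier $\lambda=-e^{-\pi\theta}/2$, the variable $U$ is centered Gaussian with variance $e^{\pi\theta}$, and $Y$ is Cauchy with center $\theta$. As $\theta$ ranges over $\mathbb R$, $\lambda$ ranges over all of $\Lambda=(-\infty,0)$. Thus the constraint that gives a centered Gaussian under ME gives exactly the Cauchy location family under LME.

Equation (6) becomes
$$\theta^+=\theta+\frac1\pi\log\Big(1+\frac4\pi\sum_y\tilde p(y)\frac{y-\theta}{1+(y-\theta)^2}\Big).$$
The complete-data information about $\theta$ is $\pi^2/2$ and the Fisher information in $Y$ is $1/2$, so the speed is $1/\pi^2$ at every $\theta$.

## 6 Conclusion

When likelihood ratios are locally bounded, log-linear LME with $N$ features expresses exactly the analytic models with $N$ parameters. In this class the principle places no further restriction on the observed model. For $N\ge2$, its ranking of finitely many feasible solutions can be set arbitrarily by the choice of hidden structure. For finite models satisfying (5), the cost of this generality is missing information, and the best speed that EM can sustain is proportional to the radius of analyticity.

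Our general constructions use countably many hidden states, and we have not bounded the cost of an exact M step. Two questions remain open: a full characterization of representable models with unbounded likelihood ratios, and the best speed attainable over the whole parameter space with only $N$ features.

## References

[1] A. Beskos, O. Papaspiliopoulos, G. Roberts and P. Fearnhead, "Exact and Computationally Efficient Likelihood-Based Estimation for Discretely Observed Diffusion Processes," *Journal of the Royal Statistical Society, Series B*, Vol. 68, pp. 333-382, 2006

[2] G. Calafiore, S. Gaubert and C. Possieri, "A Universal Approximation Result for Difference of Log-Sum-Exp Neural Networks," *IEEE Transactions on Neural Networks and Learning Systems*, Vol. 31, 2020

[3] A. Dempster, N. Laird and D. Rubin, "Maximum Likelihood from Incomplete Data via the EM Algorithm," *Journal of the Royal Statistical Society, Series B*, Vol. 39, pp. 1-38, 1977

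[4] B. Efron, "Defining the Curvature of a Statistical Problem (with Applications to Second Order Efficiency)," *Annals of Statistics*, Vol. 3, pp. 1189-1242, 1975

[5] H. Grauert, "On Levi's Problem and the Imbedding of Real-Analytic Manifolds," *Annals of Mathematics*, Vol. 68, pp. 460-472, 1958

[6] E. Jaynes, "Information Theory and Statistical Mechanics," *Physical Review*, Vol. 106, pp. 620-630, 1957

[7] C. Liu, D. Rubin and Y. Wu, "Parameter Expansion to Accelerate EM: The PX-EM Algorithm," *Biometrika*, Vol. 85, pp. 755-770, 1998

[8] X.-L. Meng, Discussion of "Optimization Transfer Using Surrogate Objective Functions," *Journal of Computational and Graphical Statistics*, Vol. 9, pp. 35-43, 2000

[9] X.-L. Meng and D. van Dyk, "The EM Algorithm: An Old Folk-Song Sung to a Fast New Tune," *Journal of the Royal Statistical Society, Series B*, Vol. 59, pp. 511-567, 1997

[10] G. Montúfar and J. Rauh, "Hierarchical Models as Marginals of Hierarchical Models," arXiv:1508.03606, 2015

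[11] G. Morina, K. Łatuszyński, P. Nayar and A. Wendland, "From the Bernoulli Factory to a Dice Enterprise via Perfect Sampling of Markov Chains," arXiv:1912.09229, 2019

[12] E. Mossel and Y. Peres, "New Coins from Old: Computing with Unknown Bias," *Combinatorica*, Vol. 25, pp. 707-724, 2005

[13] Ş. Nacu and Y. Peres, "Fast Simulation of New Coins from Old," *Annals of Applied Probability*, Vol. 15, pp. 93-115, 2005

[14] I. Ruzsa and G. Székely, "Convolution Quotients of Nonnegative Functions," *Monatshefte für Mathematik*, Vol. 95, pp. 235-239, 1983

[15] F. Steutel and K. van Harn, *Infinite Divisibility of Probability Distributions on the Real Line*, Marcel Dekker, 2004

[16] R. Sundberg, "Maximum Likelihood Theory for Incomplete Data from an Exponential Family," *Scandinavian Journal of Statistics*, Vol. 1, pp. 49-58, 1974

[17] S. Wang, R. Rosenfeld, Y. Zhao and D. Schuurmans, "The Latent Maximum Entropy Principle," *IEEE International Symposium on Information Theory*, 2002

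[18] S. Wang, D. Schuurmans, F. Peng and Y. Zhao, "Boltzmann Machine Learning with the Latent Maximum Entropy Principle," *Conference on Uncertainty in Artificial Intelligence*, 2003; arXiv:1212.2514

[19] H. Whitney, "Analytic Extensions of Differentiable Functions Defined in Closed Sets," *Transactions of the American Mathematical Society*, Vol. 36, pp. 63-89, 1934
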